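# A Short Proof of the Equivalence between Penalty Logic and Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of Pinkas's theorem that penalty logic and symmetric connectionist networks express the same ranking functions, up to an additive constant. A three-line recursion translates formulas into networks of linear size, and minimizing the energy turns conjunction into addition and disjunction into minimum. No large penalties or cubic terms occur, and subformulas are named only to remove biconditionals. The converse follows from one substitution and gives at most one belief per term of the energy function. These beliefs have linear total length when the network has no hidden units. A counterexample shows that linear length cannot always be achieved when hidden units must be eliminated.

## 1. Introduction

A set of weighted beliefs ranks truth assignments by the total weight of the beliefs they violate. A symmetric connectionist network (SCN) ranks the states of its visible units by the least energy that its hidden units can reach. The main result of [Pinkas 91], stated there as Theorems 3 and 4, is that every ranking of either kind is also of the other kind, up to a constant. Moreover, the network needed for a set of beliefs has linear size.

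The work lies in obtaining three properties together. The energy must be quadratic, it must be small, and it must charge a false belief exactly its penalty, however many of its parts are false. The usual approach stores the truth values of subformulas in hidden units. It then needs terms that check these values, and an argument that storing wrong values never pays.

Here a hidden unit only chooses one side of a disjunction. Either choice is legitimate, so there is nothing to check. The same device gives the exact charge: we replace $\varphi$ by $\varphi\vee\bot$, which lets the network give up on $\varphi$ at a fixed price.

I use this idea to show that 1) every penalty logic formula has an equivalent network of linear size. I then show that 2) every network has an equivalent formula with at most one belief per term, and that 3) these beliefs cannot always have linear total length if hidden units are to be eliminated. The first two statements contain Pinkas's two theorems. The third corrects a remark on size that follows his Theorem 4, and is not used in proving the equivalence.

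Sections 2 and 3 fix the definitions, and section 4 contains the proofs. Section 5 compares them with earlier work, and section 6 concludes.

## 2. Penalty logic

Formulas are built from atoms $X_1,\dots,X_n$ and the constants $\top,\bot$ using $\neg,\wedge,\vee,\rightarrow,\leftrightarrow$. Exclusive or is a negated biconditional. Truth values are identified with 0 and 1, and $[\varphi]$ denotes the value of $\varphi$ under an assignment $\vec x$. A *literal* is an atom, a negated atom or a constant. Its value is $X_i$, $1-X_i$, $0$ or $1$.

DEFINITION **2.1** A *penalty logic formula* (PLOFF) is a finite set $\psi=\{\langle\rho_i,\varphi_i\rangle\}$, where each *penalty* $\rho_i$ is a positive real and each *belief* $\varphi_i$ is a formula. Its *violation rank* is
$$Vrank_\psi(\vec x)=\sum_i\rho_i\,(1-[\varphi_i]).$$
The *length* of a formula, or of a PLOFF, is the number of occurrences of atoms and constants in it.

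## 3. Energy functions

DEFINITION **3.1** An *energy function* is a real polynomial $E(\vec x,\vec t\,)$ in visible variables $\vec x$ and hidden variables $\vec t$, all ranging over $\{0,1\}$. It is written as a sum of weighted products of distinct variables, and its *size* is the number of occurrences of variables in this sum. Its rank is
$$Erank_E(\vec x)=\min_{\vec t}E(\vec x,\vec t\,).$$

An SCN is the same thing as a quadratic energy function. Its units are the variables, its connections are the quadratic terms, and its thresholds are the linear terms.

DEFINITION **3.2** A PLOFF $\psi$ and an energy function $E$ are *strongly equivalent* if $Vrank_\psi-Erank_E$ is constant.

## 4. The equivalence of penalty logic and SCNs

### 4.1. Representing formulas by networks

**Theorem 1** *For every PLOFF $\psi$ of length $L$ there is a quadratic energy function $E$ of size $O(L)$ with $Erank_E=Vrank_\psi$. If $\psi$ contains no biconditionals, then $L$ hidden units and $3L$ connections suffice.*

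Proof: Suppose first that there are no biconditionals. Rewrite $\alpha\rightarrow\beta$ as $\neg\alpha\vee\beta$ and push the negations down to the literals. This does not change the length.

*Construction.* For $p$ and $q$ that are binary variables or constants, define
$$
\begin{aligned}
Q_\ell(p,q)&=(p-q)(p-[\ell]) &&\text{for a literal }\ell,\\
Q_{\alpha\wedge\beta}(p,q)&=Q_\alpha(p,q)+Q_\beta(p,q),\\
Q_{\alpha\vee\beta}(p,q)&=Q_\alpha(p,T)+Q_\beta(T,q),
\end{aligned}
$$
where each occurrence of $\vee$ has its own hidden variable $T$. The network is
$$E=\sum_i\rho_i\,Q_{\varphi_i\vee\bot}(1,0).$$

*Correctness.* Fix $\vec x$. The product $(p-q)(p-[\ell])$ is 1 if $p$ differs from both $q$ and $[\ell]$, and is 0 otherwise. So every $Q_\varphi$ takes nonnegative integer values. Both $Q_\varphi(0,0)$ and $Q_\varphi(1,1)$ have minimum 0, attained by setting all their hidden variables to 0 or all to 1, respectively.

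Let $d(\varphi)$ be the minimum of $Q_\varphi(1,0)$ over its hidden variables. The hidden variables created inside $\alpha$ and inside $\beta$ can be minimized independently. Therefore
$$
d(\ell)=1-[\ell],\qquad d(\alpha\wedge\beta)=d(\alpha)+d(\beta),\qquad d(\alpha\vee\beta)=\min\{d(\alpha),d(\beta)\}.
$$
In the last equation, $T=0$ gives $d(\alpha)+0$ and $T=1$ gives $0+d(\beta)$. By induction, the nonnegative integer $d(\varphi)$ is zero exactly when $\varphi$ is true. Hence
$$d(\varphi\vee\bot)=\min\{d(\varphi),1\}=1-[\varphi].$$
Different beliefs share no hidden variables, so $Erank_E=Vrank_\psi$.

*Size.* A belief of length $r$ has at most $r-1$ disjunctions, so it receives at most $r$ hidden variables. Each of its literals contributes a quadratic polynomial in at most three variables, and thus at most three connections. The added $\bot$ contributes only $Q_\bot(T,0)=T$. This gives the stated bounds.

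*Biconditionals.* These are removed beforehand by the usual device of [Tseitin 68]. In a belief $\varphi$ of length $r$, repeatedly replace an innermost $\alpha\leftrightarrow\beta$ by a new atom $Y$. Each time, set aside the definition $Y\leftrightarrow(\alpha\leftrightarrow\beta)$, written as the disjunction of its four satisfying cases for $Y,\alpha,\beta$. Let $\varphi^*$ be the conjunction of the definitions and what remains of $\varphi$.

Each original occurrence of an atom or constant appears at most four times in $\varphi^*$, and each of the fewer than $r$ new atoms at most eight times. So $\varphi^*$ has length at most $12r$. Exactly one value of $\vec y$ satisfies the definitions, and for that value $[\varphi^*]=[\varphi]$. Thus $\min_{\vec y}(1-[\varphi^*])=1-[\varphi]$. Apply the construction to the beliefs $\varphi_i^*$ and declare the new atoms hidden. $\square$

EXAMPLE **4.1** The belief $(A\wedge B)\vee\neg C$ with penalty 1 gives
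$$E=(1-S)(1-A)+(1-S)(1-B)+(S-T)(S-1+C)+T.$$

| $(S,T)$ | Energy | Choice |
|---|---|---|
| $(0,0)$ | $2-A-B$ | test $A\wedge B$ |
| $(1,0)$ | $C$ | test $\neg C$ |
| $(1,1)$ | $1$ | give up the belief |
| $(0,1)$ | $4-A-B-C$ | never cheaper than giving up |

The minimum is 0 when the belief holds and 1 when it fails.

Two further features of Pinkas's network are retained. First, adding or deleting a belief adds or deletes only its own terms. Second, the hidden units can report which beliefs are kept. For this, replace $Q_{\varphi\vee\bot}(1,0)=Q_\varphi(1,T)+T$ by $2Q_\varphi(1,T)+T$. The choices $T=0$ and $T=1$ now cost $2d(\varphi)$ and 1. The rank is unchanged, and every minimizer has $T=0$ exactly when $\varphi$ is true.

### 4.2. Representing networks by formulas

**Theorem 2** *Every energy function $E$, of any order, with $m$ nonconstant terms is strongly equivalent to a PLOFF over its visible variables with at most $m$ beliefs. If $E$ has no hidden variables, the length of this PLOFF is at most the size of $E$.*

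Proof: For each $\vec x$ choose a hidden state $\tau(\vec x)$ of least energy. Each coordinate $\tau_h$ is a Boolean function of $\vec x$, so its truth table gives a formula $\theta_h$ for it.

Let the $j$-th nonconstant term of $E$ have weight $w_j\neq0$. Let $\alpha_j$ be the conjunction of its variables, with each hidden variable $T_h$ replaced by $\theta_h$. Then
$$Erank_E(\vec x)=E(\vec x,\tau(\vec x))=\text{const}+\sum_{j=1}^m w_j[\alpha_j].$$
Take the pair $\langle w_j,\neg\alpha_j\rangle$ if $w_j>0$, and $\langle -w_j,\alpha_j\rangle$ if $w_j<0$. In both cases the pair contributes $w_j[\alpha_j]$ to the violation rank, up to a constant. Merge repeated beliefs by adding their penalties. If there are no hidden variables, nothing is substituted, and the bound on length follows. $\square$

This completes the proof of the equivalence.

The length is also linear in two other situations:

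1. Suppose that the PLOFF may have hidden atoms over which its rank is minimized, as the intermediate PLOFF in Pinkas's proof of his Theorem 3 does. Then apply Theorem 2 with all variables treated as visible, and minimize both sides over $\vec t$.
2. Link two hidden variables when they share a term, and suppose that each connected component shares terms with a bounded number of visible variables. The components can be minimized separately, so every $\theta_h$ can be given bounded length.

### 4.3. The cost of eliminating hidden units

After his Theorem 4, Pinkas remarks that the formula has size linear in that of the network. Theorem 2 achieves this for all networks if size means the number of beliefs. If size means total length and the hidden units are eliminated, the remark is false. The following proof adapts the counting argument of [Nechiporuk 66] to weighted sums of formulas.

**Theorem 3** *Let $k\ge2$ be a power of two and let $n=2k\log_2k$. There is an SCN of size $O(n)$ with $n$ visible units such that every strongly equivalent PLOFF over the visible variables has length at least $\frac14k(k-1)\log_2k=\Omega(n^2/\log n)$.*

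Proof: Divide the visible variables into $k$ words $u_1,\dots,u_k$ of $2\log_2k$ bits each. With a new word $z$ and new atoms $s_1,\dots,s_k$, form
$$\chi=\Big(\bigvee_i\big(s_i\wedge(u_i=z)\big)\Big)\wedge\Big(\bigvee_i\big(\neg s_i\wedge(u_i=z)\big)\Big),$$
where equality is written bit by bit. This formula has length $O(n)$. It holds for some $z$ and $\vec s$ exactly when two of the words $u_i$ are equal. Apply Theorem 1 to $\{\langle1,\chi\rangle\}$ and hide $z$ and $\vec s$. The resulting network has size $O(n)$. Its rank is 1 if the words are distinct and 0 otherwise.

Let $\psi$ be strongly equivalent to this network, and let $L_i$ count the occurrences in $\psi$ of bits of $u_i$. We count, up to additive constants, the functions of $u_i$ obtained from $Vrank_\psi$ by fixing the other words.

If the other words form a set $S$ of $k-1$ distinct values, we obtain the indicator of $u_i\notin S$. These indicators all have the same sum, so no two of them differ by a constant. There are therefore at least $\binom{k^2}{k-1}\ge k^{k-1}$ functions.

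Now consider a belief with $r\ge1$ occurrences of bits of $u_i$. In its syntax tree, the paths from these occurrences to the root merge at $r-1$ nodes, which divide the paths into $2r-1$ segments. Once the other words are fixed, each segment computes one of the four Boolean functions of one bit. The belief thus yields at most $4^{2r-1}\le16^r$ functions. A belief with $r=0$ contributes only a constant. So $\psi$ yields at most $16^{L_i}$ functions up to constants.

It follows that $L_i\ge\frac14(k-1)\log_2k$. Summing over $i$ proves the theorem. $\square$

Nor can hidden units always be eliminated in polynomial time, with rational weights and penalties, unless P = NP. Given a formula $\chi(\vec y)$, compile $\langle1,X\wedge\chi\rangle$ and hide $\vec y$. An equivalent PLOFF ranks $X=0$ and $X=1$ differently exactly when $\chi$ is satisfiable.

## 5. Related work and discussion

### 5.1. Connectionist approaches

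The equivalence and the definitions are due to [Pinkas 91]; see also [Pinkas 95]. His construction has four stages. It names the beliefs and protects the names with large penalties. It splits the naming constraints into formulas of three variables. It converts these into cubic polynomials. Finally, it reduces the cubic terms by two identities, one for each sign, whose proof is given elsewhere. The recursion of section 4.1 replaces all four stages for the connectives $\neg,\wedge,\vee,\rightarrow$. Of the four, only naming survives, and only for biconditionals.

In the converse direction, the rule that turns a signed term into a belief is Pinkas's. The substitution in Theorem 2 replaces his procedure for eliminating hidden variables one at a time, which can greatly increase the number of terms.

A short construction is also given in [Tran, Garcez 21]. It assigns a hidden unit to each conjunction of a disjunctive normal form whose conjunctions are mutually exclusive. Its networks have no connections between hidden units, but the normal form can be exponentially long, so it does not give the size bound of Theorem 1. Networks with connected hidden units are known to represent NP-hard functions efficiently; see [Reinhart, De les Coves 26]. The last remark of section 4.3 is an elementary instance of this.

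### 5.2. Symbolic encodings and quadratization

The shortest earlier route to linear size that I know of names every subformula [Tseitin 68] and enforces each name by a quadratic gate penalty. An example is the polynomial $ab-2aT-2bT+3T$ for $T=a\wedge b$ [Rosenberg 75]. This approach is developed for SAT and MaxSAT in [Bian et al. 18]. A proof along these lines must supply and verify the gate penalty, and then compare consistent hidden states with inconsistent ones.

The recursion above has no gate penalties and needs no such comparison. Connectives contribute no terms, conjunctions need no units, and the minimum is computed directly. The gate method does have the advantage of treating biconditionals and shared subformulas in the same way as everything else.

The closest construction to mine is the sequential gadget of [Ansótegui, Levy 22] and [Ansótegui, Levy 24], which encodes a single clause as a chain of triangles. The cost of their triangle is $(p-q)(p-[\ell])$ plus a constant. On a clause, my network is their chain except at one end, where theirs saves two variables. What is added here is the observation that any formula in $\wedge$ and $\vee$ can be placed between the terminals $p$ and $q$. This gives the sum-and-minimum proof, with $\varphi\vee\bot$ supplying the exact penalty.

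The other ingredients also have precedents. The nonnegativity of the product is a triangle inequality of the Boolean quadric polytope [Padberg 89]. Splitting a disjunction with a new variable is familiar from the reduction to 3-SAT [Karp 72]. Reading formulas as series and parallel connections goes back to [Shannon 38]. On a conjunction of literals, the construction becomes the one-unit quadratization of a negative monomial in [Freedman, Drineas 05], a version of which is already in [Pinkas 91].

Theorem 3 uses Nechiporuk's method with its textbook example, element distinctness [Jukna 12]. The only adjustment to the counting is to work up to additive constants. The succinctness of weighted formulas is studied more broadly in [Uckelman et al. 09].

## 6. Conclusions

The equivalence of penalty logic and symmetric networks follows from one recursion and one substitution. Once biconditionals are removed, the recursion uses one product per literal, one hidden unit per disjunction and one further unit per belief. The substitution uses at most one belief per term. The translation into networks always has linear size, whereas eliminating hidden units can force a nearly quadratic increase in length.

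## References

[Ansótegui, Levy 22] C. Ansótegui, J. Levy, "Reducing SAT to Max2XOR," arXiv:2204.01774, 2022.

[Ansótegui, Levy 24] C. Ansótegui, J. Levy, "SAT, gadgets, Max2XOR, and quantum annealers," arXiv:2403.00182, 2024.

[Bian et al. 18] Z. Bian, F. Chudak, W. Macready, A. Roy, R. Sebastiani, S. Varotti, "Solving SAT and MaxSAT with a quantum annealer: Foundations, encodings, and preliminary results," arXiv:1811.02524, 2018.

[Freedman, Drineas 05] D. Freedman, P. Drineas, "Energy minimization via graph cuts: Settling what is possible," *Proceedings of CVPR*, vol. 2, pp. 939-946, 2005.

[Jukna 12] S. Jukna, *Boolean Function Complexity: Advances and Frontiers*, Springer, 2012.

[Karp 72] R.M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, pp. 85-103, Plenum, 1972.

[Nechiporuk 66] E.I. Nechiporuk, "A Boolean function," *Soviet Mathematics Doklady 7*, pp. 999-1000, 1966.

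[Padberg 89] M. Padberg, "The Boolean quadric polytope: Some characteristics, facets and relatives," *Mathematical Programming 45*, pp. 139-172, 1989.

[Pinkas 91] G. Pinkas, "Representation and learning of propositional knowledge in symmetric connectionist networks," technical report WUCS-91-52, Washington University, 1991.

[Pinkas 95] G. Pinkas, "Reasoning, nonmonotonicity and learning in connectionist networks that capture propositional knowledge," *Artificial Intelligence 77*, pp. 203-247, 1995.

[Reinhart, De les Coves 26] T. Reinhart, G. De les Coves, "Going deep, reaching further: What can Boltzmann machines efficiently represent?," arXiv:2610.39731, 2026.

[Rosenberg 75] I.G. Rosenberg, "Reduction of bivalent maximization to the quadratic case," *Cahiers du Centre d'Études de Recherche Opérationnelle 17*, pp. 71-74, 1975.

[Shannon 38] C.E. Shannon, "A symbolic analysis of relay and switching circuits," *Transactions of the AIEE 57*, pp. 713-723, 1938.

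[Tran, Garcez 21] S.N. Tran, A. d'Avila Garcez, "Logical Boltzmann machines," arXiv:2112.05841, 2021.

[Tseitin 68] G.S. Tseitin, "On the complexity of derivation in propositional calculus," in *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[Uckelman et al. 09] J. Uckelman, Y. Chevaleyre, U. Endriss, J. Lang, "Representing utility functions via weighted goals," *Mathematical Logic Quarterly 55*, no. 4, 2009.
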